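# Optimal Sample Complexity in Every Episode of Fixed-Horizon Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC bound limits how many episodes of a learning agent are poor, but not when they occur. For fixed-horizon Markov decision processes (MDPs) with stationary transitions, the published bounds with the optimal leading term also contain a term quadratic in the number of states. We remove both limitations at once. For MDPs with $S$ states, $A$ actions, horizon $H$ and known time-dependent rewards, we give a deterministic polynomial-time algorithm whose policy in episode $t$ is within $\tilde O\big(H\sqrt{SA\ln(1/\delta)/t}\big)$ of optimal. This holds for all $t$ simultaneously with probability $1-\delta$, and there is no lower-order term. Hence, for every $\epsilon\in(0,H]$, no episode after the first $\tilde O\big(\frac{SAH^2}{\epsilon^2}\ln\frac1\delta\big)$ is $\epsilon$-suboptimal. This matches the known lower bound up to logarithmic factors.

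## 1 Introduction and Motivation

Suppose a clinic takes one patient after another through a rehabilitation program of $H$ weeks and adjusts the program as it learns. It is useful to know that few patients will ever receive a poor program. A patient who enrolls today wants more: that today's program is about as good as the experience so far permits. We ask whether this stronger promise requires more data.

Dann and Brunskill [1] proved a promise of the first kind. Given $\epsilon\le1$, their algorithm has, with probability $1-\delta$, at most
$$\tilde O\Big(\frac{C\,SAH^2}{\epsilon^2}\ln\frac1\delta\Big)$$
episodes that are not $\epsilon$-optimal. Here $C\le S$ bounds the number of successors of a state-action pair. The factor $C$ is absent from their lower bound, the accuracy must be fixed in advance, and the poor episodes may come arbitrarily late.

Later work addressed these points separately. The extra factor can be moved into a lower-order term proportional to $S^2A$ [3, 5], which still dominates when the state space is large. One algorithm can serve all accuracies [2]. Liu et al. [4] introduced *uniform last-iterate* guarantees, which bound the loss in every episode. They obtained one for MDPs by eliminating policies from an exponentially large set.

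We prove a uniform last-iterate guarantee that has the minimax rate from the first episode on. It implies the theorem of [1] without the factor $C$, for all accuracies at once, and with all poor episodes confined to the start.

The main obstacle is data reuse. A bound linear in $S$ leaves too few samples to learn the transition distributions. The same samples must therefore evaluate many value functions that themselves depend on those samples. A counting argument shows that overfitting is mild on average, but one overfitted policy would violate a guarantee for every episode. We therefore separate safety from exploration. A *shield*, fixed during a phase, makes every policy that obeys it nearly optimal. Exploration inside the shield need only work on average, and its data yield a tighter shield for the next phase.

Two qualifications apply. Our policies are deterministic, but unlike those of [1] they keep a finite memory within the episode. Our logarithmic factors and polynomial running time are also large.

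## 2 Problem Setting and Notation

An episode starts in $s_1\sim p_0$. At steps $h=1,\dots,H$ the agent chooses $a_h$, receives $r_h(s_h,a_h)\in[0,1]$ and observes $s_{h+1}\sim p(\cdot|s_h,a_h)$. As in [1], the rewards are known and may depend on $h$, while $p$ is unknown and stationary. The agent need not know $p_0$.

A *policy* maps the history of the current episode deterministically to an action. Its expected total reward is $R^\pi$. We write $R^*=\max_\pi R^\pi$, and $V^*$ is the optimal value function. The policy of episode $t$ is $\pi_t$.

**Notation.** A *graph* describes a memory that is updated during an episode. It has finitely many nodes $y$, each labelled by a step $h\le H$ and a state $s$, and one root labelled $(1,s)$ for each $s$. For $h<H$, an action $a$ and a next state $s'$ determine a successor of $y$ labelled $(h+1,s')$.

For a function $f$ on the nodes, $Pf(y,a)$ and $\operatorname{Var}f(y,a)$ are the mean and variance of $f$ at the successor. Both are zero for $h=H$. The *gap* of $f$ is
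$$g^f(y,a)=f(y)-r_h(s,a)-Pf(y,a).$$
If $g^f\ge0$ everywhere, then $f\ge V^*$. We drop arguments when they are clear. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides logarithms.

## 3 Upper PAC-Bound

In the algorithm and its lemmas, **rewards are divided by $100H$**, so that $V^*\le1/100$.

Our algorithm SCFH (shielded, certified, fixed-horizon learning) runs in phases $\ell=1,2,\dots$. Each phase receives a certificate, explores under the shield this certificate defines, and produces a better certificate. Phase $\ell$ uses
$$L=\ell+\lceil\log_2(8SAH)\rceil,\quad \eta=\frac1{100\ell^2},\quad\gamma=\frac\eta9,\quad J=8L,\quad\alpha=\frac{\gamma}{5J},\quad u=C_0\Big(L+\ln\frac1\delta\Big),$$
where $C_0$ is a large absolute constant. Let $d$ be the least power of two that is at least $360u/\alpha^2$, and let $D=512Ld$.

**Certificates.** A certificate of tolerance $\tau\in[\frac19,\frac18]$ consists of a graph, numbers $U(y)$, $\underline V(y)$ and $\hat g(y,a)\ge0$, and a *fallback policy* for each node. All are known to the agent, and they satisfy:

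- **(C1)** The fallback policy of $y$, started at $y$, collects expected reward at least $\underline V(y)$.
- **(C2)** $0\le\hat g-g^{\underline V}\le\tau g^U$ for all nodes and actions.
- **(C3)** $-1/50\le\underline V<U\le1/5$.

Thus $g^U\ge0$ and $\underline V\le V^*\le U$. Put $W=U-\underline V$. The *width* of the certificate is the mean of $W$ at the root under $p_0$.

The initial certificate has one node for each $(h,s)$, with $U=(H+1-h)/(10H)$, $\underline V=\hat g=0$ and arbitrary fallback policies. Its tolerance is $1/9$.

**The shield.** The agent carries an *allowance* $m$ from the grid $\{\frac12e^{-i/H}:i=0,1,\dots\}$, initially $\frac12$. Action $a$ at node $y$ changes it to the smallest grid point $m'\ge mW/(W+\hat g)$. Hence $m'\le m$ and
$$mW\le m'(W+\hat g)\le e^{1/H}mW.\tag{1}$$
The action is *permitted* if $m'\ge\eta$ and *refused* otherwise. A policy *obeys the shield* if it takes only permitted actions until, possibly, it switches for good to the fallback policy of its current node.

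**Tasks.** Let $w$ assign to each state-action pair a weight in $\{1,\frac12,\dots,2^{-L}\}$. A small weight will mean many samples. If $\sigma$ is the first step at which an action of $\pi$ is refused, or $H+1$ if there is none, define
$$B_w^\pi=\mathbb E^\pi\sqrt{\min\Big\{1,\;2^{-L}+\sum_{h<\sigma}w(s_h,a_h)\Big\}},\qquad B^*_w=\max_\pi B^\pi_w .$$
These quantities are nondecreasing in $w$.

A *task node* is a triple $x=(y,m,\Sigma)$, where $m\ge\eta$ and $\Sigma$ is a multiple of $2^{-L}$ in $(0,1)$. Roots have $m=\frac12$ and $\Sigma=2^{-L}$. An action is *ordinary* if it is permitted, $h<H$ and $\Sigma+w<1$. It then leads to $(y',m',\Sigma+w)$, where $y'$ is the successor of $y$. Every other action is an *exit*.

Write $\lambda=\sqrt\Sigma$. Put $\lambda^+=\sqrt{\min\{1,\Sigma+w\}}$ for a permitted action and $\lambda^+=\lambda$ for a refused one. Then $B^\pi_w$ is the mean of $\lambda^+$ at the first exit.

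A *task* gives rewards to ordinary actions and a known payoff to each exit, which ends the task. Let $U^\eta=U-\eta W$. Put $\underline q=\underline V-\hat g$ and $\overline q=U^\eta-\eta\hat g$ for $h<H$, and $\underline q=\overline q=r$ for $h=H$. We use three tasks.

| Task | Ordinary reward | Exit payoff |
|---|---|---|
| exploration | $0$ | $\lambda^+/4$ |
| lower | $r$ | $\underline q-\gamma\lambda$ |
| upper | $r$ | $\overline q+3\eta\lambda$ |

The lower task has one more exit at each node, called *stop*, with payoff $\underline V(y)-\gamma\lambda$.

**Estimates.** Tasks are solved by the planner of Appendix A, which sees the data only through *queries*. A query asks for $Pf$ at an ordinary action. The values of $f$ at the successors lie in an interval of length $b\le1$, where $b$ is a power of two. An answer $\hat Pf$ is *valid* if
$$0\le\hat Pf-Pf\le\alpha\lambda^+\frac{\operatorname{Var}f}{b}+2\alpha(\lambda^+-\lambda).\tag{2}$$

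Each pair $z=(s,a)$ has a *level* $n$. At level $n\ge1$ it reads a *block* $(z,n)$ of observed next states. Put $\nu=2^nd$. If $\nu b<1$, the answer is the maximum of $f$ over the successors. Otherwise take a *batch* of $\nu b$ disjoint couples $(X,X')$ from the block, and let $Y_\kappa$ be the average of
$$f(X)+\kappa\,\big(f(X)-f(X')\big)^2/b .$$
The answer is $Y_\kappa+7\xi$, where $\kappa=\alpha\lambda^+/9$ and $\xi=\alpha w/(10\lambda^+)$. To *audit* this answer, compute the same statistic $Y'$ on $\nu b$ couples of a separate batch and test whether
$$Y'_{\kappa/3}-4\xi\le Y_\kappa\le Y'_{3\kappa}+2\xi.\tag{3}$$

The first $19L\nu$ positions of a block are divided in advance into disjoint parts:

- an *exploration table* and an *update table*, of $J\nu$ samples each, holding one batch per planner iteration;
- a *gap batch* and *audit batches* numbered $0,\dots,L-1$, of $\nu$ couples each.

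> **Algorithm 1: SCFH.** Input: $\delta$. Start with the initial certificate. For $\ell=1,2,\dots$:
>
> 1. Discard all samples. For every pair $z$, set the level $n(z)$, the flag count $k(z)$ and the credit to zero.
> 2. Perform $2^\ell$ rounds of the following.
>    - **Plan.** Solve the exploration task for $w=2^{k-n}$ with the exploration tables. Then audit every answer computed from data, using audit batch $k(z)$ of its block. Add one to $k(z)$ for each pair with a failed audit. Repeat until no audit fails.
>    - **Execute.** Play the following policy for two episodes. Follow the planner's policy up to its exit, take the exit action if it is permitted, and then switch to the fallback policy of the current node.
>    - **Record.** From the first episode, add $\min\{1,\,2^{-n(z)}\cdot\text{visits to }z\}$ to the credit of each $z$. From the second, append the next states observed at $z$ to block $(z,n(z)+1)$.
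>    - **Promote.** For each $z$ with credit at least $D$, add one to $n(z)$ and reset $k(z)$ and the credit to zero.
> 3. Update the certificate with $w=2^{-n}$.

**Updating the certificate.** Solve the lower and upper tasks with the update tables, obtaining functions $\underline F$ and $\overline F$. The new graph consists of the task nodes and the old nodes, and its roots are the task roots. An exit action at $(y,m,\Sigma)$ leads to the old successor of $y$.

Old nodes keep their successors, $\underline V$, $\hat g$ and fallback policies, but $U$ is replaced by $U^\eta$. At task nodes put
$$\underline V'=\underline F,\qquad U'=\overline F-\eta\lambda(1+\psi),\qquad\text{where }\psi=(\tfrac12-\underline F)^2,$$
$$\hat g'=\begin{cases}\underline F-r+\hat P(-\underline F)&\text{for ordinary actions (gap batch, }b=1),\\ \underline F-\underline q+\gamma\lambda&\text{for exit actions.}\end{cases}$$
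The fallback policy of a task node follows the planner's policy for the lower task. It executes the exit action, unless that exit is *stop*, and continues with the old fallback policy of its current node.

Finally, *trim* the graph. Divide the plane into squares of side $\zeta=\eta2^{-L}/(21H)$. Among nodes with the same label whose points $(U',\underline V')$ share a square, keep one, and redirect edges and roots to it. Then add $\zeta$ to $\hat g'$ and $19\zeta(H+1-h)$ to $U'$.

If a block is too short when it is opened, or an update violates (C3) or $\hat g\ge0$, the algorithm repeats its last policy forever. Neither happens on the event we construct.

### 3.1 PAC Analysis

The theorem and its corollary use the original reward scale $[0,1]$.

**Theorem 1.** *There is an absolute constant $c$ such that, for every MDP of Section 2 and every $\delta\in(0,1)$, with probability at least $1-\delta$ the policies of SCFH satisfy*
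$$R^*-R^{\pi_t}\le c\,H\sqrt{\frac{SA\ln(e/\delta)}{t}}\;\ln^7(2SAHt)\qquad\text{for all }t\ge1 .$$
*The first $t$ episodes take $(2SAHt)^{O(1)}$ arithmetic operations.*

Solving this inequality for $t$, or summing it, gives the following.

**Corollary 1.** *On the same event, for every $\epsilon\in(0,H]$, all episodes with $R^*-R^{\pi_t}>\epsilon$ are among the first*
$$\tilde O\Big(\frac{SAH^2}{\epsilon^2}\ln\frac e\delta\Big).$$
*For every $T$, the regret of the first $T$ episodes is $\tilde O\big(H\sqrt{SAT\ln(e/\delta)}\big)$.*

Time-dependent transitions are covered by adding the step to the state, which replaces $S$ by $SH$.

**Relation to other analyses.**

- The planner builds on monotone variance-reduced value iteration [12] and on its version with truncated steps [13]. Organizing increments dyadically follows the difference estimators of [14]. We control the variance of these increments along a trajectory by a potential, which plays the role of the variance Bellman equation in [1].
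- Using separate episodes for counts and for samples comes from offline RL [15]. The union bound over count histories is due to Zhang et al. [6], and the audits use the holdout principle of [16]. We combine these ideas to identify which pairs have been overfitted.
- Upper and lower value bounds serve as policy certificates in [3], and the word shield is from [17]. Trimming is the standard device of approximation schemes [18], used for deterministic constrained policies in [19]. The invariant (C2), the allowance (1) and the update that preserves (C2) are, to our knowledge, new.

We now state the four lemmas behind Theorem 1 and indicate why they hold. Full proofs are in Appendices A and C.

**Lemma 1 (Safety).** *Given a certificate of width $\omega$, every policy that obeys its shield satisfies $R^*-R^\pi\le2\omega/\eta$.*

*Proof sketch.* An action may increase $W$ in expectation, but the allowance shrinks by a matching factor. ∎

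**Lemma 2 (Planning).** *Suppose a task has payoffs in $[-\frac14,\frac14]$ and all answers to the planner are valid. The planner returns a function $F$ with values in $[-\frac14,\frac12]$ and, for each starting node, a policy, such that:*

*(a) $F(x)$ is at least every exit payoff at $x$, and at least the reward plus $PF$ for every ordinary action.*

*(b) Under the policy started at $x$, $\;F(x)\le\mathbb E[\text{rewards}+\text{exit payoff}+\gamma\lambda_{\rm exit}]$, where $\lambda_{\rm exit}$ is the value of $\lambda$ at the node where the policy exits.*

*Proof sketch.* Values are lowered in very small steps, so a few fresh samples suffice for each increment, and all $H$ steps can share them. The errors along a trajectory telescope. ∎

**Lemma 3 (Exploration).** *Condition on a history after which phase $\ell$ starts with a certificate of $2^{O(L)}$ nodes. With probability at least $1-\delta2^{-\ell}$, no block is too short, all answers in step 3 are valid, and the weights of step 3 satisfy*
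$$B^*_w\le\beta_\ell:=C_1L^5\sqrt{SA\ln(e/\delta)\,2^{-\ell}},$$
*where $C_1\ge1$ is an absolute constant.*

*Proof sketch.* One planner run influences later runs only through levels and flags, whose history takes $\tilde O(SA)$ bits. This bounds the total inflation $\sum2^k$ of the weights. A policy with large $B^\pi_w$ earns credit, and the available credit is limited. ∎

**Lemma 4 (Update).** *Suppose a certificate of tolerance $\tau$ and width $\omega$ is updated using valid answers. The result has $2^{O(L)}$ nodes and satisfies $\hat g\ge0$, $W>0$, (C1), and (C2) with tolerance $\tau/(1-2\eta)$. The maximum of $U$ rises by at most $5\eta$ and the minimum of $\underline V$ falls by at most $\eta$. The new width is at most $\omega/2+B^*_w$.*

*Proof sketch.* The function $U-mW$ has nonnegative gaps, and it equals $U-W/2$ at the root. New data restore (C2) for ordinary actions. Exits inherit (C2) from the old certificate, so they need no new data. ∎

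**Proof sketch for Theorem 1.**

1. By Lemma 3, phase $\ell$ reduces $B^*_w$ to $\tilde O(\sqrt{SA/2^\ell})$.
2. By Lemma 4, the widths shrink at the same rate. The tolerances stay bounded because the values of $\eta$ are summable over phases.
3. By Lemma 1, the loss of every policy played in phase $\ell$ is at most $200\ell^2$ times the current width.

## 4 Lower PAC Bound

The matching lower bound is not new. It follows from the bandit bound of [11] and a tree construction like the one in [10]. We record it to show that policies with memory do not escape it.

**Theorem 2.** *There is an absolute constant $c'>0$ with the following property. Let $S\ge5$, $A\ge2$, $H\ge2\log_2S$, $\epsilon\le c'H$ and $\delta\le c'$. Suppose that, in every MDP of this size, an algorithm's policy $\pi_t$ is $\epsilon$-optimal with probability at least $1-\delta$. Then*
$$t\ge c'\,\frac{SAH^2}{\epsilon^2}\ln\frac1\delta .$$

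The reduction is given in Appendix D.

## 5 Related Work on Fixed-Horizon Bounds

Unless stated otherwise, bounds are given for rewards in $[0,1]$ per step.

**Mistake bounds.** Dann et al. [2] introduced uniform-PAC bounds, which count poor episodes for all $\epsilon$ at once. Dann et al. [3] obtained $\tilde O(SAH^2/\epsilon^2+S^2AH^3/\epsilon)$ for stationary transitions. Their first term dominates only for $\epsilon\lesssim1/(SH)$. Corollary 1 has no second term and also bounds the time of the last mistake.

**Regret bounds.** Azar et al. [7] reached the optimal leading term $H\sqrt{SAT}$, and Zhang et al. [5] reduced the additive term to $\tilde O(HS^2A)$. Zhang et al. [6] removed the additive term for time-dependent transitions. Their bound $\tilde O(\sqrt{SAH^3T})$ loses a factor $\sqrt H$ in the stationary setting.

Recent results remove logarithms but keep additive terms superlinear in $S$. Zhou et al. [8] obtain $\tilde O(\sqrt{SAT}+S^8A^3)$, with no dependence on $H$, when total rewards are at most one. Zamir et al. [9] obtain expected regret $O(\sqrt{SAH^3T}+H^3S^2A\log^2T)$ for time-dependent transitions. We do not improve their logarithmic factors.

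**Last-iterate bounds.** Liu et al. [4] showed that a near-optimal uniform-PAC algorithm need not have a near-optimal last-iterate guarantee, even for bandits. Cumulative guarantees of the kind above are therefore weaker than Theorem 1. Their MDP algorithm attains the exponent $t^{-1/2}$, but not the minimax dependence on $S$ and $H$. They leave a computationally efficient algorithm open.

## 6 Conclusion

Up to logarithmic factors, requiring every episode of fixed-horizon learning to be good costs no more data than finding one good policy. This holds at every accuracy and for all accuracies at once. We have not shown that memoryless deterministic policies achieve the same rate. Reducing the logarithmic factors and the running time also remains open.

## References

1. C. Dann, E. Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. NIPS 2015. arXiv:1510.08906.
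2. C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. NIPS 2017.
3. C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: towards accountable reinforcement learning. ICML 2019.
4. J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. NeurIPS 2024. arXiv:2402.12711.
5. Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT 2021.
6. Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.
7. M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.
8. R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
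9. G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.
10. O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.
11. S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR 5, 2004.
12. A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018.
13. Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. NeurIPS 2024.
14. D. P. Woodruff, S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. FOCS 2021.
15. G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.
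16. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.
17. M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum, U. Topcu. Safe reinforcement learning via shielding. AAAI 2018.
18. O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. JACM 22, 1975.
19. J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. NeurIPS 2024.

# Appendices

## A Value Iteration with Small Steps

In this appendix $r\in[0,\frac1{100H}]$ denotes the task's reward. Let $\rho=2^{-J}$, $I=2^J-1$ and $b_j=2^j\rho$. For an integer $i$, let $[i]_j$ be $i$ rounded down to a multiple of $2^j$.

> **Planner.** Put $F^0(x)=\frac14+\frac{H-h}{100H}$. For $i=0,\dots,I$, do the following at all nodes in parallel.
>
> 1. For an exit, let $q^i$ be its payoff.
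> 2. For an ordinary action, let $q^0=r+PF^0$, which is known. If $i\ge1$ and $2^j$ is the largest power of two dividing $i$, let
> $$q^i=q^{i-2^j}+\hat P\big(F^i-F^{i-2^j}\big),$$
> using $b=b_j$ and batch $i$ of the pair's table.
> 3. If $F^i(x)-\rho\ge\max_aq^i(x,a)$, put $F^{i+1}(x)=F^i(x)-\rho$. Otherwise put $F^{i+1}(x)=F^i(x)$ and say that $x$ *rests* at $i$.
>
> Return $F=F^I$ and the following policy. It keeps an index, initially $I$. At node $x$ it replaces the index by the largest $i$, not exceeding the current index, at which $x$ rests. It then takes a maximizer of $q^i(x,\cdot)$. If there is no such $i$, it takes the first action at every node until it exits.

Ties are broken in a fixed order. Each queried increment lies in $[-b_j,0]$. For each $j$ there are $1/(2b_j)$ iterations, each using at most $2\nu b_j$ samples, so a table of $J\nu$ samples suffices.

We will also use the following property. *For fixed levels and weights, the queries put to batch $i$ depend only on batches with smaller numbers.*

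**Proof of Lemma 2.** (a) We show that every $F^i$ has property (a). This is clear for $F^0$. By validity, $q^i\ge r+PF^i$ for ordinary actions. A value is lowered only if it stays at least $\max_a q^i$, and lowering values at successors preserves the property. Backward induction gives $F\ge-\frac14$, and $F\le F^0\le\frac12$.

(b) The sequence $\tilde F^i=F^i+i\rho$ increases by $\rho$ when a node rests and is constant otherwise. For $0\le i\le I$ define
$$E_j^i=\tilde F^i-\tilde F^{[i]_j}\in[0,b_j],\qquad\Psi^i=\sum_{j=1}^J\frac{(E^i_j)^2}{b_j}\in[0,2],\qquad\Phi^i=\tilde F^i+12\alpha\lambda\Psi^i .$$
Note that $24\alpha J\le1$. We follow $\Phi$ along the policy.

*Lowering the index from $i$ to $i'<i$.* The node rests at $i'$ but not at $i'+1,\dots,i$, so $\tilde F^{i'}=\tilde F^i-\rho$ there. Since $[i']_j\le[i]_j$, we have $E^{i'}_j\ge E^i_j-\rho$. Hence $\Psi^{i'}\ge\Psi^i-2J\rho$ and
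$$\Phi^i(x)\le\Phi^{i'}(x)+2\rho.\tag{4}$$

*Taking an ordinary action at index $i$.* Let $g=F^i-r-PF^i\ge0$ and $\mathcal V=\sum_{j=1}^J\operatorname{Var}(E_j^i)/b_j$. The error of $q^i$ is the sum of the errors for the increments $F^{[i]_j}-F^{[i]_{j+1}}$, over the nonzero binary digits $j$ of $i$.

Such an increment equals $E^i_{j+1}-E^i_j$ up to a constant. Its variance divided by $b_j$ is therefore at most $2\operatorname{Var}(E^i_j)/b_j+4\operatorname{Var}(E^i_{j+1})/b_{j+1}$. Since $E^i_0=0$ and the node rests, (2) gives
$$g\le\rho+6\alpha\lambda^+\mathcal V+2J\alpha(\lambda^+-\lambda).$$

Property (a) for $F^{[i]_j}$ gives $E^i_j-PE^i_j\le g$, and hence $(E^i_j)^2-(PE^i_j)^2\le2b_jg$. Dividing by $b_j$ and summing,
$$\mathcal V\le P\Psi^i-\Psi^i+2Jg .$$
Substitute this and use $12\alpha J\lambda^+\le\frac12$ to get
$$g\le2\rho+12\alpha\lambda^+(P\Psi^i-\Psi^i)+4J\alpha(\lambda^+-\lambda).$$
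At every successor, $\lambda$ equals the present $\lambda^+$. Also $\lambda^+\Psi^i\ge\lambda\Psi^i$. Therefore
$$\Phi^i(x)\le r+P\Phi^i+4J\alpha(\lambda^+-\lambda)+2\rho.\tag{5}$$

*Taking an exit at index $i$.* The node rests, so $\Phi^i(x)\le\text{payoff}+\rho+I\rho+24\alpha\lambda$.

*Finding no index.* In this case $\tilde F^i(x)=F^0(x)\le I\rho-\frac14$. The remaining rewards and payoff total at least $-\frac14$. So $\Phi^i(x)$ is at most that total plus $I\rho+24\alpha\lambda$.

Start from $\Phi^I(x)\ge F(x)+I\rho$ and apply (4) and (5) until one of the last two cases occurs. Since $\lambda$ never decreases,
$$F(x)\le\mathbb E\big[\text{rewards}+\text{payoff}+(4J+24)\alpha\lambda_{\rm exit}\big]+4H\rho .$$
As $L\ge4$, we have $1/\alpha\le36000L^3\le2^{5.5L}$. With $4H\le2^L$ this gives $4H\rho\le\alpha2^{-L/2}\le\alpha\lambda_{\rm exit}$. Finally, $(4J+25)\alpha\le5J\alpha=\gamma$. ∎

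## B Runtime and Space of SCFH

Leaving level $n$ requires at least $2^nD$ visits in the first episodes of the rounds. These contain $2^\ell H<2^L$ steps in total, so levels never exceed $L$.

A pair with $k=n$ has weight one, has no ordinary action and is not queried. Hence $k\le n$ always, and a phase has at most $2^\ell+SAL^2+2$ planner runs.

A trimmed certificate satisfying (C3) has at most $SH(1+1/\zeta)^2=2^{O(L)}$ nodes. There are $O(HL)$ allowances $m\ge\eta$ and fewer than $2^L$ values of $\Sigma$. Each planner run has $2^J$ iterations. A phase therefore makes at most
$$Q=2^{O(L)}$$
queries, a bound that does not depend on $C_0$ or $\delta$. Its time and space are also $2^{O(L)}$.

Executing a fallback policy requires only the stored output of earlier phases. In episode $t$ we have $L=O(\ln(2SAHt))$, which gives the complexity claim of Theorem 1.

## C Detailed Proofs for the Upper PAC Bound

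### C.1 Proof of Lemma 1: Safety

The definition of the gaps gives
$$g^U+PW=W+g^{\underline V}.\tag{6}$$
Fix a policy that obeys the shield. Consider a history that reaches node $y$ at step $h$ with allowance $m$, before any switch. Let $\mathcal L$ be $U(y)$ minus the policy's expected remaining reward. We show by backward induction that
$$\mathcal L\le e^{(H+1-h)/H}\,mW(y)/\eta .$$

Both sides vanish after step $H$. If the policy switches to the fallback, then $\mathcal L\le W$ by (C1), and the claim follows from $m\ge\eta$. If it takes a permitted action, then $m'\ge\eta$ and $g^U\ge0$. The induction hypothesis, (6), (C2) and (1) give
$$\mathcal L\le e^{(H-h)/H}\frac{m'}\eta\,(g^U+PW)\le e^{(H-h)/H}\frac{m'}\eta\,(W+\hat g)\le e^{(H+1-h)/H}\frac{mW}\eta .$$
At the root $m=\frac12$ and $U\ge V^*$. Averaging over $p_0$ proves the lemma. ∎

### C.2 Two Concentration Bounds

**Martingales.** Let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$. With probability at least $1-2e^{-u}$, all partial sums satisfy
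$$\tfrac12\sum\mu_i-u\le\sum X_i\le2\sum\mu_i+u.\tag{7}$$
This is Ville's inequality for the supermartingales $\exp\sum(X_i-2\mu_i)$ and $\exp\sum(\mu_i/2-X_i)$.

**A single batch.** Fix $f$, $b$ and $\kappa\le\frac12$, and put $\chi=\operatorname{Var}f/b$. On independent samples, each term of $Y_\kappa$ has mean $Pf+2\kappa\chi$ and range at most $2b$. Its variance is at most
$$2\operatorname{Var}f+2\,\mathbb E\big(f(X)-f(X')\big)^2=6b\chi.$$
By Bernstein's inequality, with probability at least $1-2e^{-v}$, the average $Y_\kappa$ is within $\sqrt{12\chi v/\nu}+4v/(3\nu)$ of its mean. Since $\sqrt{12\chi v/\nu}\le\kappa\chi+3v/(\kappa\nu)$, this implies
$$\kappa\chi-\frac{4v}{\kappa\nu}\le Y_\kappa-Pf\le3\kappa\chi+\frac{4v}{\kappa\nu}.\tag{8}$$

Define the *deviation* of a batch as the least $v\ge0$ for which (8) holds for all statistics computed from it. If at most $Q$ statistics are chosen independently of the batch, then
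$$\mathbb P(\text{deviation}>v)\le2Qe^{-v},\qquad\mathbb E\,e^{\text{deviation}/2}\le3Q.\tag{9}$$

For $w=2^{k-n}$ and $\kappa=\alpha\lambda^+/9$, the choice of $d$ ensures
$$\frac{4\cdot2^ku}{\kappa\nu}=\frac{36uw}{\alpha\lambda^+d}\le\xi.\tag{10}$$
For an ordinary action, $w=(\lambda^+)^2-\lambda^2$, so $10\xi\le2\alpha(\lambda^+-\lambda)$. The answer $Y_\kappa+7\xi$ is therefore valid whenever
$$-7\xi\le Y_\kappa-Pf\le9\kappa\chi+3\xi.\tag{11}$$
Answers with $\nu b<1$ are always valid, since their error lies in $[0,b]$ and $b<1/\nu\le w/d\le10\xi$.

### C.3 Proof of Lemma 3: Exploration

**Step 1: blocks are long enough.** Fix a pair $z$ and a level $n\ge1$. In each round in which $z$ has level $n-1$, compute its credit from the second episode as well as from the first. The two credits have the same conditional mean given the earlier rounds.

Apply (7) to both sequences. When the first sum reaches $D$, the second is at least $(D-u)/4-u\ge D/8$. Block $(z,n)$ then contains at least $2^{n-1}D/8=32L\nu$ samples. This holds for all blocks except with probability $4SALe^{-u}$.

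Draw in advance an infinite independent sequence from $p(\cdot|z)$ for each block, and let the second episodes reveal these sequences in order. The first episodes use independent randomness.

Consider the *ideal process*, in which the algorithm reads the required initial segments whether or not they have been revealed. It agrees with the real process unless a block is too short. In the ideal process, a batch affects the algorithm only through the statistics computed from it. We analyze this process from now on.

**Step 2: audit batches are accurate.** Fix an audit batch, and modify the process so that its audits always pass. The queries to this batch are then independent of it. There are at most $2Q$ statistics, so by (9) its deviation is at most $u$, except with probability $4Qe^{-u}$.

The modified and ideal processes make the same queries up to and including the first run in which this batch reports a failure. The ideal process never uses the batch after that run. Hence all audit batches have deviation at most $u$, except with probability $4SAL^2Qe^{-u}$.

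On this event, (8) and (10) give
$$Y'_{\kappa/3}-Pf\in[-3\xi,\;\kappa\chi+3\xi],\qquad Y'_{3\kappa}-Pf\in[3\kappa\chi-\xi/3,\;9\kappa\chi+\xi/3].$$
We draw two conclusions.

- An answer that passes (3) satisfies (11), so it is valid.
- If $Y_\kappa-Pf\in[\kappa\chi-\xi,\,3\kappa\chi+\xi]$, then (3) holds. A failed audit at flag count $k$ therefore implies that some batch of the block's exploration table has deviation greater than $2^ku$.

**Step 3: the total inflation is small.** Let the *record* of the phase be the sequence of vectors $(n(z),k(z))_z$ used in its exploration runs. For each $z$, the value $(n,k)$ is lexicographically nondecreasing and takes at most $(L+1)^2$ values. A record is determined by how many runs each pair spends at each value. So there are at most $\exp(O(SAL^3))$ possible records.

Fix a possible record and run the planner on the exploration tables with the levels and weights it prescribes. Also fix one batch in the table of each of the $SAL$ blocks. There are at most $2^{JSAL}$ such selections.

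Condition on all batches numbered below $i$, in all tables. By the property noted in Appendix A, the queries to batches numbered $i$ are then fixed, in all runs at once. These batches are independent of one another and of the conditioning. Applying (9) successively in $i$ gives
$$\mathbb E\exp\Big(\tfrac12\sum\text{deviations of the selected batches}\Big)\le(3Q)^{SAL}.$$

Now use Markov's inequality and a union bound over records and selections. Except with probability $e^{-u}$, every record, including the realized one, satisfies
$$\sum_{\text{blocks}}\ \max_{\text{batches in its exploration table}}\text{deviation}\le O(SAL^3)+2u .$$

Let $k(z,n)$ be the final flag count of $z$ at level $n$, or zero if that level is not reached. Level zero has no flags. By Step 2, a block with $k(z,n)\ge1$ contributes more than $2^{k(z,n)-1}u$ to the sum above. Since $u\ge L$,
$$\sum_{z}\sum_{n=0}^L2^{k(z,n)}=O(SAL^2).\tag{12}$$

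**Step 4: all permitted behavior is covered.** Let $w^i$ and $\pi^i$ be the weights and the planner's policy of the accepted run in round $i$. All answers in that run are valid.

By Lemma 2(a), the mean of $F$ at the root is at least $B^*_{w^i}/4$. By Lemma 2(b), it is at most $(\frac14+\gamma)B^{\pi^i}_{w^i}$. The final weights satisfy $w\le w^i$, so
$$B^*_w\le B^*_{w^i}\le2B^{\pi^i}_{w^i}.$$

Let $X_i\in[0,1]$ be the value of $(\lambda^+)^2$ at the exit in the first episode of round $i$, and let $\mu_i$ be its conditional mean. Jensen's inequality gives $(B^*_w)^2\le4\mu_i$. Moreover,
$$X_i\le2^{-L}+\sum_z2^{k(z)}\cdot(\text{credit earned by }z\text{ in round }i).$$
A pair earns at most $D+1$ credit at each level. By (12), $\sum_iX_i=O(SAL^2D)$.

Apply (7) and use $D=O(L^7u)$. Except with probability $2e^{-u}$,
$$2^\ell(B^*_w)^2\le8\Big(\sum_iX_i+u\Big)=O\big(SAL^{10}\ln(e/\delta)\big).$$

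**Step 5: the answers in the update are valid.** Exploration never reads the update tables or the gap batches, so the final weights are independent of them. Queries to batch $i$ of an update table depend on those tables only through batches with smaller numbers. Queries to the gap batches do not depend on the gap batches.

Each of these queries is thus independent of its batch. By (8) and (10) with $k=0$, all of them satisfy (11), except with probability $2Qe^{-u}$.

The failure probabilities of the five steps total $2^{O(L)}e^{-u}$. This is at most $\delta2^{-\ell}$ when $C_0$ is large enough. ∎

### C.4 Proof of Lemma 4: Update

Write $\tau'=\tau/(1-2\eta)\ge\frac19$. We first treat the graph before trimming.

**Old nodes.** Gaps are affine in $f$, and $g^{\underline V}\ge\hat g-\tau g^U$. Hence
$$g^{U^\eta}=(1-\eta)g^U+\eta g^{\underline V}\ge\eta\hat g+(1-2\eta)g^U .$$
This proves (C2) at old nodes with tolerance $\tau'$. It also gives, in the old graph,
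$$0\le r+P\underline V-\underline q\le\tau'\big(\overline q-r-PU^\eta\big).\tag{13}$$
Indeed, for $h<H$ the middle expression is $\hat g-g^{\underline V}$ and the bracket is $g^{U^\eta}-\eta\hat g$. For $h=H$ both vanish.

By (C2), (C3) and (13), both $\underline q$ and $\overline q$ lie in $[-\frac1{50}-\frac1{40},\frac15]$. So all payoffs lie in $[-\frac14,\frac14]$, and Lemma 2 applies to both tasks.

**(C1) at task nodes.** Apply Lemma 2(b) to the lower task. The term $\gamma\lambda_{\rm exit}$ cancels the deduction in the payoff. Thus $\underline F$ is at most the expected reward before the exit, plus $\underline q$ for an action or $\underline V$ for *stop*. By (13) and the old (C1), the new fallback policy collects at least this much.

**(C2) for ordinary actions.** Validity and Lemma 2(a) give $\hat g'\ge g^{\underline F}\ge0$ and
$$\hat g'-g^{\underline F}\le2\alpha\big(\lambda^+\operatorname{Var}\underline F+\lambda^+-\lambda\big).$$
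Since $P\underline F\le\underline F\le\frac12$, we have
$$P\psi=(\tfrac12-P\underline F)^2+\operatorname{Var}\underline F\ge\psi+\operatorname{Var}\underline F.$$
Together with $g^{\overline F}\ge0$, this yields
$$g^{U'}\ge\eta\big(\lambda^+(1+P\psi)-\lambda(1+\psi)\big)\ge\eta\big(\lambda^+\operatorname{Var}\underline F+\lambda^+-\lambda\big).$$
Now (C2) follows from $2\alpha\le\eta/9\le\tau'\eta$.

**(C2) for exits.** Lemma 2(a) gives $\hat g'\ge0$. Since $\psi\le1$, it also gives $U'\ge\overline q+\eta\lambda$. The successors are old nodes, so
$$\hat g'-g^{\underline V'}=r+P\underline V-\underline q+\gamma\lambda,\qquad g^{U'}\ge\overline q-r-PU^\eta+\eta\lambda .$$
Now (C2) follows from (13) and $\gamma\le\tau'\eta$.

**Ranges.** The exit *stop* gives
$$\underline V'(y,m,\Sigma)\ge\underline V(y)-\gamma\lambda.\tag{14}$$
Since $g^U\ge0$ and $\overline q\le U$, Lemma 2(b) gives $U'\le\overline F\le U(y)+3\eta+\gamma\le U(y)+4\eta$.

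**Width.** For every action, (6), (C2) and (1) give
$$\begin{aligned}r+P(U-m'W)&=U-m'(W+g^{\underline V})-(1-m')g^U\\&\le U-m'(W+\hat g)-(1-m'-m'\tau)g^U\\&\le U-mW,\end{aligned}\tag{15}$$
where the last step uses $m'\le\frac12$.

We next show that every exit satisfies
$$\overline q\le U-mW+\lambda^+/2.\tag{16}$$
There are three cases.

- If $h=H$, then $\overline q=r$, and (16) follows from (15).
- If $h<H$ and the action is refused, then $m'<\eta$. By (1), $\overline q=U-\eta(W+\hat g)\le U-mW$.
- Otherwise $\lambda^+=1$, and (16) follows from $\overline q\le U$ and $mW\le\frac12$.

Run the planner's policy for the upper task from a root. Lemma 2(b), (15) and (16) give
$$U'\le\overline F\le U-W/2+\big(\tfrac12+3\eta+\gamma\big)\,\mathbb E[\lambda^+\text{ at the exit}].$$
Subtract (14) and average over $p_0$. At the root, $\lambda=2^{-L/2}\le B^*_w$. The width before trimming is therefore at most
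$$\omega/2+\big(\tfrac12+3\eta+2\gamma\big)B^*_w .$$

**Trimming.** Retained nodes keep their fallback policies, which continue to use the stored untrimmed graphs. So (C1) is unaffected.

Redirecting edges changes each gap by at most $\zeta$. After the two additions, the new value of $\hat g-g^{\underline V}$ lies in $[0,\,\tau'g^{U'}+2\zeta]$, where $g^{U'}$ is the gap before trimming. The new gap of the upper function is at least $g^{U'}+18\zeta$. As $\tau'\ge\frac19$, (C2) is preserved.

Before trimming we had $U'\ge V^*\ge\underline V'$, so the addition to $U'$ makes $W$ strictly positive. It raises $U'$ by at most $\eta$. The width grows by at most $21H\zeta=\eta2^{-L}\le\eta B^*_w$, and $\frac12+4\eta+2\gamma\le1$.

All values lie in a bounded interval, so $O(SH/\zeta^2)=2^{O(L)}$ nodes remain. ∎

### C.5 Proof of Theorem 1

Let $\eta_\ell=1/(100\ell^2)$, so that $\sum_\ell\eta_\ell<1/60$. Suppose the event of Lemma 3 has occurred in all phases so far. By Lemma 4 and induction, the tolerance is at most
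$$\frac19\prod_\ell(1-2\eta_\ell)^{-1}\le\frac19\cdot\frac{30}{29}<\frac18 .$$
Likewise $U\le\frac1{10}+\frac5{60}<\frac15$ and $\underline V\ge-\frac1{60}$. Each update therefore produces a certificate, and Lemma 3 applies to the next phase. All of its events hold together with probability at least $1-\sum_\ell\delta2^{-\ell}=1-\delta$.

Let $\omega_\ell$ be the width after phase $\ell$, and define $\beta_0$ by the formula of Lemma 3. Then
$$\omega_0\le\beta_0,\qquad\omega_\ell\le\omega_{\ell-1}/2+\beta_\ell,\qquad\beta_{\ell-1}\le\sqrt2\,\beta_\ell .$$
Induction gives $\omega_\ell\le4\beta_\ell$.

Every policy played in phase $\ell$ obeys the shield. By Lemma 1, in the original reward scale,
$$R^*-R^{\pi_t}\le100H\cdot\frac{2\omega_{\ell-1}}{\eta_\ell}=O\Big(HL^7\sqrt{SA\ln(e/\delta)\,2^{-\ell}}\Big).$$
Phase $\ell$ consists of episodes $2^{\ell+1}-3$ through $2^{\ell+2}-4$. Hence $2^{-\ell}\le4/t$ and $L=O(\ln(2SAHt))$, which gives the stated bound. The complexity claim was proved in Appendix B. ∎

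## D Proof of the Lower PAC Bound

We use Theorem 1 of [11]. It gives positive constants $c_1,c_2,\epsilon_0,\delta_0$ such that the following holds for $N\ge2$, $\epsilon'<\epsilon_0$ and $\delta<\delta_0$. Suppose a procedure, on every Bernoulli bandit with $N$ arms, selects with probability at least $1-\delta$ an arm whose mean is less than $\epsilon'$ below the best. Then on some such bandit it uses at least $c_1N\epsilon'^{-2}\ln(c_2/\delta)$ pulls in expectation.

**Proof of Theorem 2.** Let $M$ be the largest power of two with $2M-1\le S-2$, so that $M>(S-1)/4$. Start at the root of a deterministic binary tree with $M$ leaves, in which surplus actions duplicate one of the two moves. Any remaining states are unreachable.

Each action at a leaf is a Bernoulli arm. Success leads to an absorbing state with reward one per step, and failure leads to an absorbing state with reward zero. All other rewards are zero. A success is worth $H-\log_2M-1\ge H/2$.

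In this MDP a policy selects one of the $MA$ arms, whatever memory it uses, and an episode is one pull. An $\epsilon$-optimal policy selects an arm within $2\epsilon/H$ of the best. The policy $\pi_t$ is chosen after $t-1$ pulls. The claim follows from the cited theorem with $N=MA$ and $\epsilon'=3\epsilon/H$. ∎
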